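\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Minimax-Optimal Learning in Polynomial Time\\
Against a Hidden Opponent with Few Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies an unknown average-reward stochastic game, played on a single
trajectory against an adaptive opponent whose actions are never observed. Let $S$
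be the number of states, $A$ the number of the learner's actions, and $H$ a bound
on the span of the bias. For every fixed number of opponent actions, the Endorsed
Value Descent (\textsc{evd}) algorithm runs in polynomial time and has regret
$\tO(HS\sqrt{AT})$ over $T$ steps. Transitions are arbitrary, and no mixing is
assumed. The same guarantee holds for any number of opponent actions if each
state has a bounded number of successors. A lower bound with four opponent
actions, three successors and constant span shows that the dependence on $S$, $A$
and $T$ is optimal up to logarithmic factors in both classes.
\end{abstract}

\section{Introduction}
\label{intro}

An agent that plays an unknown zero-sum stochastic game \cite{shapley} should
learn to earn the value of the game, whatever its opponent does. Its cumulative
shortfall is its \emph{regret}. Known algorithms with square-root regret rely on
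one of two aids: either the agent sees the opponent's actions, or play is divided
into short episodes. This paper asks what regret is possible with neither aid,
and whether it can be reached in polynomial time.

Work on continuing play begins with R-max \cite{rmax}, which estimates a
transition law for each observed pair of actions. Wei, Hong and Lu \cite{wei}
also observe the opponent. They obtain regret of order $\sqrt T$ when all states
are reached quickly under all strategies, and of order $T^{2/3}$ when the learner
is merely able to reach them. Posterior sampling achieves $\sqrt T$ Bayesian
regret, again with observed actions \cite{jafarnia}. The model-free algorithm of
\cite{cravic} has high-probability regret of order $T^{3/4}$.

When the opponent is hidden, the transition laws cannot be identified. The agent
sees only mixtures of them, with weights that the opponent may change at every
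step. Tian et al.~\cite{tian} gave an efficient algorithm for episodic games with
regret of order $K^{2/3}$ over $K$ episodes, and \cite{liu1} improved the rate
for opponents that vary little. Appel and Kosoy \cite{appel} reached $\sqrt K$
for episodic robust Markov decision processes with an inefficient algorithm, and
asked whether polynomial time is possible. Recently, Liu et al.~\cite{liu2}
obtained regret $\tO(L^{3/2}S\sqrt{AK})$ for simultaneous-move games with
episodes of length $L$.

These episodic results do not carry over to continuing play. Cutting a trajectory
into pieces of length $L$ costs up to the span of the bias in each piece, so a
bound that grows as a power of $L$ cannot give $\sqrt T$. The underlying
difficulty is that the state graph has cycles. An underestimate at one state
makes its predecessors look worse than they are, and in a cycle it comes back to
confirm itself.

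Here the question is answered for every fixed number $B$ of opponent actions. The
Endorsed Value Descent (\textsc{evd}) algorithm has regret $\tO(HS\sqrt{AT})$ and
runs in polynomial time (Theorem~\ref{main}). A simpler variant does the same for
arbitrary $B$ when each state has a bounded number $\Gamma$ of successors, as in
grid worlds and birth--death queues (Theorem~\ref{sparse}). No algorithm,
efficient or not, can improve on $S\sqrt{AT}$ by more than logarithmic factors,
even when $B=4$, $\Gamma=3$ and $H=3$ (Theorem~\ref{lower}). To our knowledge, no
polynomial-time algorithm was known to attain the minimax rate in either class.

Two limits should be stated at the outset. The degree of the polynomial grows
with $B$, respectively $\Gamma$, so games in which both are large are not solved
efficiently here. Also, the dependence of the regret on $H$, $B$ and $\Gamma$ is
not claimed to be optimal.

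The algorithm combines a model-free part with a model-based one. The model-free
part keeps, at each state, weights on experts that vouch for vectors of value
\emph{differences}. Such a claim is true or false regardless of errors made
elsewhere, which removes the feedback around cycles. A net of all difference
vectors would be exponentially large in $S$. Each expert therefore works with
linear combinations of only $B^2$ vectors that the planner has met before. The
model-based part keeps linear statistics of the observed transitions, and uses
them to decide when such a combination may stand in for the vector in actual use.
With high probability it never rejects a valid substitution, so its errors add to
the regret without ever discrediting a correct expert.

Several ingredients are standard. The weight update is that of Exp3.P and Exp4
\cite{auer}, with experts that may abstain \cite{freund} and a fixed-share floor
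\cite{herbster}. Testing hypotheses about a hidden adversary by letting them bet
appears in \cite{appel}. Doubling the weight of a light set is the reweighting
device of \cite{clarkson}. The planner lowers an optimistic table in fixed
decrements, in the spirit of Delayed Q-learning \cite{strehl} and of value
iteration for mean-payoff games \cite{brim}. Both determinant arguments use
barycentric spanners \cite{awerbuch}.

Section~\ref{pre} fixes the model, and Section~\ref{alg} describes \textsc{evd}.
Section~\ref{analysis} bounds its regret and running time. Section~\ref{hard}
constructs the games that give the lower bound. The lemmas are proved in the
Appendix.

\section{Technical Preliminaries}
\label{pre}

A finite stochastic game is a tuple $\{\cS,\cA,\cB,R,P\}$ with elements
\begin{center}
\begin{tabular}{ll}
$\cS$ & a set of $S$ \emph{states}\\
$\cA$ & a set of $A$ \emph{learner actions}\\
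$\cB$ & a set of $B$ \emph{opponent actions}\\
$R(s,a,b)\in[0,1]$ & the learner's \emph{reward}\\
$P_{s,a,b}\in\mathbb R^{\cS}$ & the \emph{distribution of the next state}.
\end{tabular}
\end{center}
At timestep $t$ the game is in state $s_t$. The players choose $a_t$ and $b_t$,
independently given the past. The opponent may know the game, the learner's
algorithm and the whole past. The learner then sees $r_t=R(s_t,a_t,b_t)$ and
$s_{t+1}\sim P_{s_t,a_t,b_t}$. It does not see $b_t$, and it knows neither $R$
nor $P$.

\begin{definition}
\label{secure}
Let $H\ge1$ be an integer. A number $\rho$ is \emph{$H$-secure} if there are
$h:\cS\to[0,H]$ and a stationary randomized policy $\mu$ such that
\begin{equation}
\label{bellman}
\sum_a\mu(a|s)\big(R(s,a,b)+\ip{P_{s,a,b}}{h}\big)\ge\rho+h(s)
\qquad\text{for all }s,b .
\end{equation}
From now on $\rho$ is the largest $H$-secure number, and the \emph{regret} is
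$\Reg(T)=\sum_{t=1}^T(\rho-r_t)$.
\end{definition}

The largest such number exists by compactness. It lies in $[0,1]$: zero is
secure, and \eqref{bellman} at a maximizer of $h$ gives $\rho\le1$. If the
average-reward optimality equation of the game has a solution with constant gain
and a bias of span at most $H$, then $\rho$ is the value of the game. The learner
is given $\cS$, $\cA$, $H$, $T\ge2$, a confidence level $\delta\in(0,1)$, and
$B$. An upper bound on $B$ suffices, since actions can be duplicated.

\begin{definition}
A game has \emph{branching} at most $\Gamma$ if, for every $s$, the supports of
all the distributions $P_{s,a,b}$ lie in one set of at most $\Gamma$ states.
These sets are unknown to the learner.
\end{definition}

We write $\one_s$ for the unit vector at $s$, and $\tO$ hides polylogarithmic
factors in $S,A,B,H,T,1/\delta$. The absolute convex hull of a finite set
consists of the combinations $\sum c_iv_i$ of its members with $\sum|c_i|\le1$.
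Running time counts arithmetic operations on reals, with an exponential or a
random draw counted as one operation.

Three classical facts are used. First, a matrix game with $B$ columns has an
optimal row strategy supported on at most $B$ rows \cite{snow}. Second, a sum of
$n$ martingale differences, each conditionally confined to an interval of length
$2$, exceeds $x>0$ with probability at most $e^{-x^2/2n}$ (Azuma--Hoeffding).
Third, a nonnegative supermartingale that starts at $1$ ever exceeds $e^{x}$ with
probability at most $e^{-x}$ (Ville).

\section{EVD Algorithm}
\label{alg}

Algorithm~\ref{evd} is organized in \emph{runs}. A run has a target reward
$g\in[0,1]$, and its \emph{deficit} is the sum of $g-r_t$ over its timesteps so
far. A large deficit is taken as evidence that $g>\rho$. Put
\begin{gather*}
k=B^2,\qquad \Delta=\frac1{8kT},\qquad F=(2k+1)H,\qquad \theta=\frac1{8S},\\
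\iota=\ln\frac{4S^2AT^{B+3}}{\delta},\qquad \sigma(n)=\sqrt{8n(S+\iota)} .
\end{gather*}
A run keeps the following variables.
\begin{itemize}
\item $W:\cS\to[0,H]$ is a table of multiples of $\Delta$. Its \emph{difference
vector} at $s$ is $y_s^W=W(\cdot)-W(s)\in[-H,H]^{\cS}$.
\item $y_s^1,y_s^2,\dots$ is the \emph{archive} of $s$, a list of difference
vectors saved by the planner. By convention $y_s^j=0$ if $j=0$ or if entry $j$
has not yet been written.
\item $\cV_{s,a}\subset\mathbb R^{\cS}$ is a list of \emph{tests}. A vector $f$
\emph{passes} $\cV_{s,a}$ if $|\ip vf|\le1$ for every $v\in\cV_{s,a}$.
\item $\cT_{s,a}$ is the current \emph{stage} of $(s,a)$. It is the set of
timesteps at which $(s,a)$ was played since $\cV_{s,a}$ last changed.
\item $w_s(e,a)$ is the weight at $s$ of expert $e$ and action $a$. The sum of
all weights at $s$ is $Z_s$.
\end{itemize}

\begin{definition}
\label{expert}
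An \emph{expert} is a tuple $e=(I,j_1,\dots,j_k,G,\tau)$. Here $I=I(e)$ is a
nonempty set of at most $B$ learner actions, $j_i\in\{0,\dots,18T\}$, and
$G\in\mathbb R^{B\times k}$ and $\tau\in\mathbb R^B$ have entries in
$\Delta\mathbb Z\cap[-2H,2H]$. The expert \emph{endorses} $y$ at $s$ if there is
$\alpha\in[-2,2]^k$ with $G\alpha\ge\tau$ such that, for
$x=\sum_i\alpha_iy_s^{j_i}$,
\[
(x-y)/F\ \text{ passes }\ \cV_{s,a}\quad\text{for every }a\in I .
\]
The vector $x=x^e$ given by the lexicographically least such $\alpha$ is the
expert's \emph{surrogate} for $y$. The \emph{mass} $m_s(y)$ is the fraction of
$Z_s$ held by the experts that endorse $y$ at $s$.
\end{definition}

The constraint $G\alpha\ge\tau$ is the expert's guess of which combinations of
its archived vectors support the reward $\rho$. The tests check that the
transitions seen so far do not distinguish $x$ from $y$. Note that
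$\|x^e\|_\infty\le F-H$. Weights are kept only for $a\in I(e)$, and $w_s(e,a)$ is
read as zero otherwise. The number $N$ of weights per state satisfies
$\ln N=\mathcal O(B^3\ln(ABHT))$.

The remaining parameters are
\begin{gather*}
J=\lceil k\log_2(BH/\Delta)\rceil,\qquad J_0=\lfloor B\log_2T\rfloor,\qquad
M=SA(J_0+1),\\
\Phi_0=S(J+1)\big(1+\ln(6SN)\big)+\iota,\qquad \gamma=\sqrt{S\Phi_0/(AT)},\\
D=33F\Big(\sqrt{SA\Phi_0T}+B\sqrt{(S+\iota)MT}\Big).
\end{gather*}
If $T<4SA\Phi_0$, then $T\le D$ and arbitrary play meets the bounds below. We
therefore assume $T\ge4SA\Phi_0$, which gives $A\gamma\le1/2$.

\begin{algorithm}[t]
\caption{The \textsc{evd} algorithm}
\label{evd}
\begin{algorithmic}[1]
\State $U\gets1$
\For{$j=0,\dots,\lfloor\log_2T\rfloor$}
 \While{the block $\{t\le T:2^j\le t<2^{j+1}\}$ has an unplayed timestep}
  \State $g\gets\max\{0,\,U-(D+1)2^{-j}\}$
  \State execute \Call{Run}{$g$} until the block ends or the deficit exceeds $D$
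  \State \textbf{if} the deficit exceeds $D$ \textbf{then} $U\gets g$
         \Comment{the run is \emph{aborted}}
 \EndWhile
\EndFor
\Statex
\Procedure{Run}{$g$}
 \State set all weights to $1$, empty all archives and stages, and set every
        $\cV_{s,a}\gets\{\one_{s'}:s'\in\cS\}$
 \State \textsc{Plan}
 \For{each timestep $t$, with $s=s_t$}
  \State \textbf{if} $m_s(y_s^W)<\theta$ \textbf{then} \textsc{Plan}
  \State $y_t\gets y_s^W$; \ $E_t\gets$ the endorsers of $y_t$ at $s$; \
         $\beta_t\gets\theta/m_s(y_t)$
  \State $\pi_t(a)\propto\sum_{e\in E_t}w_s(e,a)$; \
         $p_t(a)\gets(1-A\gamma)\pi_t(a)+\gamma$; \ draw $a_t\sim p_t$
  \State $\bar x_t\gets$ the mean of $x^e$ over $E_t$ with weights $w_s(e,a_t)$,
         or $y_t$ if $\pi_t(a_t)=0$
  \State $f_t\gets(\bar x_t-y_t)/F$; \ play $a_t$; \ observe $r_t$ and $s_{t+1}$
  \For{all $e\in E_t$ and $a\in I(e)$}
   \State $z_t(e,a)\gets\big(\mathbb I[a=a_t]\,(r_t-g+x^e(s_{t+1}))/F+\gamma\big)/p_t(a)$
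   \State $w_s(e,a)\gets w_s(e,a)\exp\big(\gamma\beta_tz_t(e,a)/2\big)$
          \label{update}
  \EndFor
  \State add $t$ to $\cT=\cT_{s,a_t}$
  \If{$\sum_{i\in\cT}f_i(s_{i+1})>5B\sigma(|\cT|)$} \Comment{a \emph{revision}}
   \State for each $v$ now in $\cV_{s,a_t}$, add the test
          $v'=\sigma(|\cT|)^{-1}\sum_{i\in\cT}\ip v{f_i}\one_{s_{i+1}}$
          \label{newtest}
   \State empty $\cT_{s,a_t}$
  \EndIf
 \EndFor
\EndProcedure
\Statex
\Procedure{Plan}{}
 \State $W\gets H$ at every state; \ clear all records
 \While{some $s$ has $m_s(y_s^W)<2\theta$}
  \State $\mathrm{record}(s)\gets y_s^W$; \ $W(s)\gets W(s)-\Delta$
  \If{$W(s)<0$} \Comment{a \emph{failure}}
   \For{all $s'$ that have a record}
    \State $Z\gets Z_{s'}$; \ double the weights at $s'$ of the endorsers of
           $\mathrm{record}(s')$
    \State add $2\theta Z/N$ to each weight at $s'$; \ then append
           $\mathrm{record}(s')$ to the archive of $s'$
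   \EndFor
   \State $W\gets H$ at every state; \ clear all records
  \EndIf
 \EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

Planning uses no samples. It lowers the table until the difference vector of
every state has mass at least $2\theta$. If the table leaves its range, then some
state has been too demanding. The planner cannot tell which one, so it promotes
the endorsers of the last rejected vector at all of them. If a run ever has $18T$
failures, or more than $J_0$ revisions of one list, the algorithm gives up and
plays arbitrarily to the end. The next section shows that this is unlikely.

\section{Regret Analysis of EVD Algorithm}
\label{analysis}

The main task is to show that a run with $g\le\rho$ keeps its deficit below $D$.
The lemmas concern a single run, and their probabilities are conditional on the
history before it. We begin with the tests, which accept every difference that is
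invisible to the true transitions and make few errors in the other direction.

\begin{lemma}
\label{tests}
There is an event $\mathcal E_1$, of probability at least
$1-2S^2AT^{B+2}e^{-\iota}$, on which the following hold throughout the run.
\begin{enumerate}
\item[(i)] If $\|f\|_\infty\le1$ and $|\ip{P_{s,a,b}}f|\le1/(2T)$ for all $b$,
then $f$ passes $\cV_{s,a}$.
\item[(ii)] Each list $\cV_{s,a}$ is revised at most $J_0$ times.
\item[(iii)] The sum of $f_t(s_{t+1})$ over the timesteps so far is at most
$16B\sqrt{(S+\iota)MT}$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{A1}. \end{proof}

Fix $h$ and $\mu$ as in Definition~\ref{secure}. Replacing $\mu(\cdot|s)$ by an
optimal strategy of the matrix game $R(s,a,b)+\ip{P_{s,a,b}}h$ preserves
\eqref{bellman}. We may therefore assume that its support $I_s$ has at most $B$
actions. Let $c$ be $h$ rounded down to multiples of $\Delta$, and put
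$x_s^*=c(\cdot)-c(s)$. Then
\begin{equation}
\label{rounded}
\sum_a\mu(a|s)\big(R(s,a,b)+\ip{P_{s,a,b}}{x_s^*}\big)\ge\rho-\Delta
\qquad\text{for all }s,b .
\end{equation}

\begin{definition}
A vector $x$ is \emph{safe} at $s$ if
$\sum_a\mu(a|s)(R(s,a,b)+\ip{P_{s,a,b}}x)\ge\rho-1/T$ for every $b$.
\end{definition}

The planner can fail only by rejecting a safe vector. More is true: such a vector
is still on record when the failure occurs.

\begin{lemma}
\label{culprit}
At every failure, some state $s$ has $\mathrm{record}(s)\ge x_s^*$ in every
coordinate.
\end{lemma}
\begin{proof} See Appendix~\ref{A2}. \end{proof}

At each failure, call the first such state in a fixed order the \emph{culprit}.
The algorithm does not know it. Although $x_s^*$ has $S$ coordinates, the actions
in $I_s$ see a vector only through $B^2$ linear forms. This is why the small
class of Definition~\ref{expert} is rich enough.

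\begin{lemma}
\label{reference}
One can designate at each state $s$ a \emph{reference expert} $e_s^*$, determined
by the game and the past, with $I(e_s^*)=I_s$ and the following properties.
\begin{enumerate}
\item[(i)] Every surrogate of $e_s^*$ is safe at $s$.
\item[(ii)] The expert $e_s^*$ is replaced at most $J$ times, and only at
failures whose culprit is $s$.
\item[(iii)] On $\mathcal E_1$, at a failure with culprit $s$, either $e_s^*$
endorses $\mathrm{record}(s)$ or it is replaced.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{A3}. \end{proof}

Progress is measured by the potential
\begin{equation}
\label{potential}
\Phi=\sum_s\Phi_s,\qquad
\Phi_s=\ln Z_s-\sum_{a\in I_s}\mu(a|s)\ln w_s(e_s^*,a)\ \ge\ 0 .
\end{equation}
Let $\Xi$ be the total change in $\Phi$ caused so far by line~\ref{update}. The
next two lemmas show that failures lower the potential, apart from a bounded
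number of exceptions, and that a deficit measured on the surrogates lowers it
too.

\begin{lemma}
\label{failures}
On $\mathcal E_1$, for any target $g\in[0,1]$, the algorithm does not give up
during the run, and $\Phi\le\Phi_0-\iota+\Xi$ at the end of every timestep.
\end{lemma}
\begin{proof} See Appendix~\ref{A4}. \end{proof}

\begin{lemma}
\label{play}
Let $g\le\rho$, and put $X_t=(r_t-g+\bar x_t(s_{t+1}))/F$. There is an event
$\mathcal E_2$, of probability at least $1-2e^{-\iota}$, on which at the end of
every timestep
\[
\Xi\le\iota+\frac{\gamma\theta}2\Big(\sum_tX_t+13\gamma AT+4\iota\Big),
\]
where the sum is over the timesteps of the run so far.
\end{lemma}
\begin{proof} See Appendix~\ref{A5}. \end{proof}

It remains to pass from surrogates to rewards. Lemma~\ref{tests} controls the gap
between $\bar x_t$ and $y_t$, and the terms $y_t(s_{t+1})$ telescope along the
trajectory.

\begin{lemma}
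\label{deficit}
If $g\le\rho$, then on $\mathcal E_1\cap\mathcal E_2$ the deficit of the run
never exceeds $D$.
\end{lemma}
\begin{proof} See Appendix~\ref{A6}. \end{proof}

We can now prove the main theorem. A target that is too high costs up to $D+1$,
but its refutation shows that the earlier targets were high as well. The two
effects cancel.

\begin{theorem}
\label{main}
In every finite stochastic game and against every opponent, with probability at
least $1-\delta$, \textsc{evd} satisfies
\[
\Reg(T)\le2(D+1)(1+\log_2T)=\tO\big(B^{9/2}HS\sqrt{AT}\big).
\]
Its running time is $(SABHT)^{\mathcal O(B^3)}$. For fixed $B$, the regret is
thus $\tO(HS\sqrt{AT})$ and the time is polynomial.
\end{theorem}

\begin{proof}
There are at most $T$ runs. By the choice of $\iota$, with probability at least
$1-\delta$ the event $\mathcal E_1$ holds in every run and $\mathcal E_2$ holds
in every run with $g\le\rho$. Assume this. The algorithm then never gives up.

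Write $d_j=(D+1)2^{-j}$. By Lemma~\ref{deficit}, an aborted run has
$g>\rho\ge0$. An abort in block $j$ therefore lowers $U$ by exactly $d_j$, and
$U\ge\rho$ at all times. Let $g_t$, $U_t$ and $j(t)$ be the target, the value of
$U$ and the block during timestep $t$. Let the aborts occur at the ends of
timesteps $t_1,\dots,t_n$. Since the final value of $U$ is at least $\rho$,
\begin{equation}
\label{credit}
\sum_{t=1}^T(U_t-\rho)\ \ge\ \sum_{t=1}^T\ \sum_{i:\,t_i\ge t}d_{j(t_i)}
\ =\ \sum_{i=1}^nt_i\,d_{j(t_i)}\ \ge\ n(D+1).
\end{equation}
There are at most $n+1+\log_2T$ runs, and each ends with deficit at most $D+1$.
Also $g_t\ge U_t-d_{j(t)}$ and $\sum_td_{j(t)}\le(D+1)(1+\log_2T)$. Hence
\begin{align*}
\Reg(T)&=\sum_t(\rho-g_t)+\sum_t(g_t-r_t)\\
&\le(D+1)(1+\log_2T)-\sum_t(U_t-\rho)+(D+1)(n+1+\log_2T),
\end{align*}
and \eqref{credit} gives the stated inequality. Its order follows from
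$F=\mathcal O(B^2H)$, $\Phi_0=\tO(SB^5)$, $\iota=\tO(B)$ and $M=\tO(SAB)$.

For the running time, note that a revision doubles a list, so a list in use has
at most $S2^{J_0}\le ST^B$ tests. An endorsement is decided by a linear program
with $B^2$ variables and $\mathcal O(BST^B+B^2)$ constraints, which can be solved
by enumerating vertices. There are $N=(ABHT)^{\mathcal O(B^3)}$ weights per
state. A descent from $W\equiv H$ makes at most $S(H/\Delta+1)$ decrements. A run
has at most $18T$ descents that fail and at most $T$ that succeed. The product of
these quantities is $(SABHT)^{\mathcal O(B^3)}$.
\end{proof}

When the branching is bounded, an expert can name the relevant coordinates of
$x_s^*$ outright. Archives and tests are then unnecessary, and $B$ plays no role.

\begin{theorem}
\label{sparse}
Suppose that the game has branching at most a known $\Gamma$. A variant of
\textsc{evd} has regret $\tO(HS\sqrt{\Gamma AT})$ with probability at least
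$1-\delta$, and running time $(SAHT)^{\mathcal O(\Gamma)}$. Neither bound depends
on $B$.
\end{theorem}

\begin{proof}
Set $\Delta=1/T$, $F=2H$, $J=0$ and $\iota=\ln(2T/\delta)$, and remove the
archives, tests and revisions. An expert is now a vector $x$ with entries in
$\Delta\mathbb Z\cap[-H,H]$, at most $\Gamma$ of which differ from $-H$. Its
action set is $\cA$. It endorses $y$ if $x\le y$, and its surrogate is $x$. Thus
$N\le A(S(2HT+1))^\Gamma$. Define $\Phi_0$ and $\gamma$ as before, and let
$D=33F\sqrt{SA\Phi_0T}$.

Let $e_s^*$ equal $x_s^*$ on the successors of $s$ and $-H$ elsewhere. It is safe
by \eqref{rounded}, and it endorses every $y\ge x_s^*$. So properties (i)--(iii)
of Lemma~\ref{reference} hold surely, with no replacements. The later proofs need
only $I_s\subseteq I(e_s^*)$, and not a bound on $|I_s|$. Moreover $f_t\le0$ for
all $t$ and there are no revisions, which takes the place of Lemma~\ref{tests}.
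The proofs of Lemmas~\ref{culprit} and \ref{failures}--\ref{deficit} and of
Theorem~\ref{main} now apply with the terms that contain $M$ deleted. Finally,
$\Phi_0=\tO(S\Gamma)$.
\end{proof}

Episodic games are a special case.

\begin{corollary}
Consider $K$ episodes of a layered game with $L$ steps, $S$ states in total, a
fixed initial state $s_1$ and minimax values $V^*$. If $B$ or $\Gamma$ is fixed,
a polynomial-time algorithm collects reward at least
$KV^*(s_1)-\tO(L^{3/2}S\sqrt{AK})$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Send the last layer back to $s_1$, and let $\rho'=V^*(s_1)/L$. For $s$ in layer
$j$, put $h(s)=V^*(s)+(j-1)\rho'\in[0,L]$. A minimax policy then satisfies
\eqref{bellman} with $\rho'$ in place of $\rho$, so $\rho'$ is $L$-secure. Apply
Theorem~\ref{main} or \ref{sparse} with $H=L$ and $T=KL$.
\end{proof}

This episodic rate is the one obtained in \cite{liu2}, there for arbitrary $B$
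and a stronger benchmark, and we do not claim it as new. The corollary shows
that, for fixed $B$ or $\Gamma$, handling cycles in polynomial time loses nothing
in the order of the bound.

\section{A Family of Hard Games}
\label{hard}

With observed actions and fixed $B$, episodic regret grows only as $\sqrt S$
\cite{tian}. One might therefore suspect that the factor $S$ above is an artifact
of the planner. It is not. A hidden opponent can pose almost $S$ successive
search problems, each with almost $SA$ candidates, on the same states.

\begin{theorem}
\label{lower}
There are absolute constants $c_0,S_0>0$ with the following property. Let
$S\ge S_0$, $A\ge2$ and $T\ge S^4A$. For every learning algorithm there are a
game with $B=4$ and branching at most $3$, and an opponent, such that for $H=3$
\[
\E\,\Reg(T)\ge c_0\,\frac{S\sqrt{AT}}{\ln^2S}.
\]
\end{theorem}

\begin{proof}
Let $d$ be the largest integer with $2^d(d+3)\le S$, and let $n=2^d$. Let $m$ be
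the largest power of two not exceeding $n/(2d+2)$. Put
\[
L=\log_2m+d+2,\qquad K_0=\Big\lfloor\frac T{mL}\Big\rfloor,\qquad
\epsilon=\frac18\sqrt{\frac{nA}{K_0}},\qquad u_i=\frac34-i\epsilon .
\]
Since $mL\le n\le S$, we have $K_0\ge m^2nA$. Hence $\epsilon\le1/(8m)$, and
$u_1,\dots,u_{m+1}\in[1/2,3/4]$.

\emph{Planted paths.} Take layers $0,\dots,d$, each a copy of $\{0,1\}^d$. Join
$(x_1,\dots,x_d)$ to $(x_2,\dots,x_d,0)$ and $(x_2,\dots,x_d,1)$ in the next
layer, labelling each edge by the appended bit. There is exactly one path from
each node of layer $0$ to each node of layer $d$, and each node lies on $n$ of
these $n^2$ paths.

We choose disjoint paths $1,\dots,m$ in turn. The first $i-1$ of them meet at
most $(i-1)(d+1)n\le n^2/2$ paths; call the others free. Let $o_i$ be the first
node of layer $0$ from which at least $n/2$ free paths start. Choose path $i$
uniformly among these, and choose an action $a_i^*$ uniformly. This pair is
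\emph{needle} $i$. Given the earlier needles, it is uniform over $Q\ge nA/2$
possibilities.

\emph{The game.} Play proceeds in cycles of exactly $L$ steps, starting at a
root. All rewards not mentioned are zero.
\begin{itemize}
\item The opponent first walks down a binary tree of depth $\log_2m$ whose leaves
are $o_1,\dots,o_m$. Entering $o_i$ pays $1-u_i$.
\item In layers $0,\dots,d-1$, the parity of the learner's action selects an
edge. The opponent's action is a subset of $\{0,1\}$. If the selected label is in
that subset and the edge is not on a planted path, play is diverted to a drain.
The drain has one state in each of the layers $1,\dots,d$ and leads to the state
\textsf{lose}.
\item From layer $d$, play moves to \textsf{win} or \textsf{lose}. The end of
path $i$ has floor $u_i$, and the other nodes have floor $0$. One opponent action
makes the winning probability $1$, and a second makes it equal to the floor. At
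the end of path $i$, a third makes it $u_i$ for $a_i^*$ and $0$ for the other
actions.
\item The state \textsf{win} pays $1$. Both \textsf{win} and \textsf{lose} return
to the root.
\end{itemize}
Unused opponent actions duplicate the first. There are at most $n(d+3)\le S$
states, and unreachable copies of \textsf{lose} make up the rest. The branching
is at most $3$.

Let $\mu$ follow each planted path and play $a_i^*$ at its end. Let
$V(s)\in[0,2]$ be the least expected reward of $\mu$, over all opponents, from
$s$ to the end of the cycle. Let $\ell(s)$ be the number of steps left in the
cycle. Then $V(\text{root})\ge\min_i(1-u_i+u_i)=1$. It follows that
$h=1+V-\ell/L\in[0,3]$ satisfies \eqref{bellman} with $1/L$ in place of $\rho$.
So $\rho\ge1/L$.

\emph{The opponent.} Phase $i$ lasts $K_0$ cycles, and the opponent keeps its
phase-$m$ strategy for any remaining time. In phase $i$ it selects $o_i$. It
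blocks every edge that enters paths $1,\dots,i-1$ from outside, which is possible
because the planted paths are disjoint. In layer $d$ it mixes its actions so that
needle $i$ wins with probability $u_i$, and every other reachable pair of a node
and an action wins with probability $u_i-\epsilon$. This is possible because all
other reachable floors are at most $u_{i+1}=u_i-\epsilon$.

The law of the observations before phase $i$ does not depend on needles
$i,\dots,m$. Condition on those observations and on the earlier needles. Phase
$i$ then depends on the remaining needles only through the raised winning
probability of needle $i$. Let $N_q$ count the cycles of the phase in which
candidate $q$ is played. Let $\E_q$ refer to the phase with needle $q$, and let
$\E_0$ refer to the phase in which every candidate wins with probability
$u_i-\epsilon$. The divergence between the two Bernoulli laws is at most
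$16\epsilon^2/3$. As in \cite{auer}, the chain rule and Pinsker's inequality give
$\E_qN_q\le\E_0N_q+K_0\sqrt{8\epsilon^2\E_0N_q/3}$. Since $\sum_qN_q\le K_0$ and
$Q\ge4$,
\[
\frac1Q\sum_q\E_qN_q\le\frac{K_0}Q+K_0\sqrt{\frac{8\epsilon^2K_0}{3Q}}
\le\Big(\frac14+\frac1{\sqrt{12}}\Big)K_0\le\frac23K_0 .
\]
A cycle pays $1$ in expectation if the needle is played, and at most $1-\epsilon$
otherwise. An incomplete last cycle pays at most $2$. Averaged over the needles,
the expected regret is therefore at least
\[
\frac{m\epsilon K_0}3-2\ \ge\ \frac1{34}\sqrt{\frac{mnAT}L}-2 .
\]
Now use $n=\Omega(S/\ln S)$, $m=\Omega(S/\ln^2S)$ and $L=\mathcal O(\ln S)$, and
fix needles that attain at least the average.
\end{proof}

\section{Conclusion}

Square-root regret in a stochastic game requires neither episodes nor a view of
the opponent. For fixed $B\ge4$ and fixed $H\ge3$, the minimax regret for
$T\ge S^4A$ is $S\sqrt{AT}$ up to logarithmic factors, and \textsc{evd} attains
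it in polynomial time. The same holds for arbitrary $B\ge4$ and fixed branching
$\Gamma\ge3$. The running times have large exponents, so the algorithm is not
offered as a practical one. This paper leaves open whether the same rate is
possible in polynomial time when both $B$ and $\Gamma$ are large, and whether the
factor $H$ can be reduced.

\begin{thebibliography}{99}
\bibitem{shapley} L.~S. Shapley. Stochastic games. \emph{Proceedings of the
National Academy of Sciences}, 39:1095--1100, 1953.
\bibitem{rmax} R.~I. Brafman and M.~Tennenholtz. R-max: a general polynomial time
algorithm for near-optimal reinforcement learning. \emph{Journal of Machine
Learning Research}, 3:213--231, 2002.
\bibitem{wei} C.-Y. Wei, Y.-T. Hong, and C.-J. Lu. Online reinforcement learning
in stochastic games. In \emph{NeurIPS}, 2017. arXiv:1712.00579.
\bibitem{jafarnia} M.~Jafarnia-Jahromi, R.~Jain, and A.~Nayyar. A Bayesian
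learning algorithm for unknown zero-sum stochastic games with an arbitrary
opponent. arXiv:2109.03396, 2021.
\bibitem{cravic} R.~Cravic, N.~Gast, and B.~Gaujal. Decentralized model-free
reinforcement learning in stochastic games with average-reward objective.
arXiv:2301.05630, 2023.
\bibitem{tian} Y.~Tian, Y.~Wang, T.~Yu, and S.~Sra. Online learning in unknown
Markov games. In \emph{ICML}, 2021. arXiv:2010.15020.
\bibitem{liu1} J.~Liu, H.~Luo, Z.~Zhang, and L.~J. Ratliff. Online learning for
uninformed Markov games: empirical Nash-value regret and non-stationarity
adaptation. arXiv:2602.07205, 2026.
\bibitem{appel} A.~Appel and V.~Kosoy. Regret bounds for robust online decision
making. arXiv:2504.06820, 2025.
\bibitem{liu2} J.~Liu, H.~Luo, L.~J. Ratliff, and Z.~Zhang. Near-optimal
$\sqrt K$-regret for online learning in uninformed Markov games.
arXiv:2611.01649, 2026.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The
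nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing},
32:48--77, 2002.
\bibitem{freund} Y.~Freund, R.~E. Schapire, Y.~Singer, and M.~K. Warmuth. Using
and combining predictors that specialize. In \emph{STOC}, 1997.
\bibitem{herbster} M.~Herbster and M.~K. Warmuth. Tracking the best expert.
\emph{Machine Learning}, 32:151--178, 1998.
\bibitem{clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer
programming when the dimension is small. \emph{Journal of the ACM}, 42:488--499,
1995.
\bibitem{strehl} A.~L. Strehl, L.~Li, E.~Wiewiora, J.~Langford, and M.~L.
Littman. PAC model-free reinforcement learning. In \emph{ICML}, 2006.
\bibitem{brim} L.~Brim, J.~Chaloupka, L.~Doyen, R.~Gentilini, and J.-F. Raskin.
Faster algorithms for mean-payoff games. \emph{Formal Methods in System Design},
38:97--118, 2011.
\bibitem{awerbuch} B.~Awerbuch and R.~Kleinberg. Online linear optimization and
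adaptive routing. \emph{Journal of Computer and System Sciences}, 74:97--114,
2008.
\bibitem{snow} L.~S. Shapley and R.~N. Snow. Basic solutions of discrete games.
In \emph{Contributions to the Theory of Games I}. Princeton University Press,
1950.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{tests}}
\label{A1}

The vector $f_t$ is determined before $s_{t+1}$ is drawn. It is either zero or a
convex combination of vectors $(x^e-y_t)/F$ with $a_t\in I(e)$. Hence it passes
the current list $\cV_{s_t,a_t}$, and in particular $\|f_t\|_\infty\le1$.

Fix $(s,a)$, one of its first $J_0+1$ stages, and a length $n\le T$. Sums below
run over the first $n$ timesteps of that stage, padded with zeros if the stage is
shorter. Write $P_t=P_{s,a,b_t}$. The list is constant during the stage and has
at most $S2^{J_0}\le ST^B$ members. Fix a member $v$ and a sign vector
$\chi\in\{-1,1\}^{\cS}$. Given the past and $(a_t,b_t)$, the variable
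$\ip v{f_t}\ip\chi{\one_{s_{t+1}}-P_t}$ has mean zero and lies in an interval of
length $2$. The sum of these variables exceeds $\sigma(n)/2$ with probability at
most $e^{-S-\iota}$. A union bound over $\chi$ shows that
\begin{equation}
\label{noise}
\Big\|\sum_t\ip v{f_t}(\one_{s_{t+1}}-P_t)\Big\|_1\le\frac{\sigma(n)}2
\end{equation}
fails with probability at most $e^{-\iota}$. The same bound on the failure
probability holds for
\begin{equation}
\label{scalar}
\sum_t\big(f_t(s_{t+1})-\ip{P_t}{f_t}\big)\le\sigma(n).
\end{equation}
Let $\mathcal E_1$ be the event that \eqref{noise} and \eqref{scalar} hold for
all these choices. A pair has at most $T$ nonempty stages, so there are at most
$SAT^2(ST^B+1)\le2S^2AT^{B+2}$ inequalities. Assume $\mathcal E_1$ from now on.

For a test $v'$ created in line~\ref{newtest} at the end of one of these stages,
define $\bar v'=\sigma(n)^{-1}\sum_t\ip v{f_t}P_t$. Then
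\begin{equation}
\label{signal}
\|v'-\bar v'\|_1\le\tfrac12,\qquad
\bar v'=\sum_bc_bP_{s,a,b}\ \text{ with }\ \sum_b|c_b|\le T .
\end{equation}

\emph{Part (ii).} Let $\mathcal L$ be the span of the vectors $P_{s,a,b}$, and
let $d\le B$ be its dimension. The \emph{generators} are the vectors $P_{s,a,b}$
together with the vectors $\bar v'$ of all tests created so far. Fix coordinates
on $\mathcal L$, and let $\mathcal D$ be the largest absolute determinant of $d$
generators. Its initial value $\mathcal D_0$ is positive. By \eqref{signal} and
multilinearity, $\mathcal D\le T^d\mathcal D_0$.

Consider a stage of length $n$ that ends in a revision. Let $u_1,\dots,u_d$
attain $\mathcal D$ during this stage, and let $\lambda_1,\dots,\lambda_d$ be the
coordinate functionals of this basis. The list contains all unit vectors. By
\eqref{signal}, each $u_j$ therefore lies in twice the absolute convex hull of
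the list. The revision rule and \eqref{scalar} give
\begin{align*}
4B\sigma(n)<\sum_t\ip{P_t}{f_t}
&=\sum_{j=1}^d\sum_t\lambda_j(P_t)\ip{u_j}{f_t}\\
&\le2B\max_{j,\,v}\Big|\sum_t\lambda_j(P_t)\ip v{f_t}\Big|
=2B\sigma(n)\max_{j,\,v}|\lambda_j(\bar v')| ,
\end{align*}
where $v$ ranges over the list. So some new generator has
$|\lambda_j(\bar v')|>2$. Substituting it for $u_j$ more than doubles the
determinant. A total of $J_0+1$ revisions would thus give $2^{J_0+1}\le T^B$,
which is false. In particular, the stages covered by $\mathcal E_1$ are all the
stages.

\emph{Part (i).} The unit vectors accept $f$ because $\|f\|_\infty\le1$. For any
other test, \eqref{signal} gives $|\ip{v'}f|\le\frac12+T\cdot\frac1{2T}=1$.

\emph{Part (iii).} A stage of current length $n\ge1$ was not revised before its
last timestep. It therefore contributes at most
$5B\sigma(n)+1\le16B\sqrt{n(S+\iota)}$. There are at most $M$ stages, of total
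length at most $T$. The Cauchy--Schwarz inequality completes the proof.

\section{Proof of Lemma~\ref{culprit}}
\label{A2}

Consider the descent from $W\equiv H$ that ends in the failure. The entries of
$W-c$ are multiples of $\Delta$ and never increase. They are nonnegative at the
start. At the end their minimum is some $-\xi<0$, because $c\ge0$.

Let $s$ be the first state whose entry reaches $-\xi$. Just before that
decrement, all entries of $W-c$ are at least $-\xi+\Delta$, with equality at $s$.
The vector recorded at that moment satisfies
\[
W(s')-W(s)\ge c(s')-c(s)=x_s^*(s')\qquad\text{for all }s' .
\]
State $s$ is not decremented again, since its entry would fall below $-\xi$. Its
record is therefore not overwritten.

\section{Proof of Lemma~\ref{reference}}
\label{A3}

Fix $s$. Define the linear map $\Psi(y)=(\ip{P_{s,a,b}}y)_{a\in I_s,\,b\in\cB}$,
padded with zeros to take values in $\mathbb R^k$. Put
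$\bar P_b=\sum_a\mu(a|s)P_{s,a,b}$.

We maintain a basis $\psi_1,\dots,\psi_k$ of $\mathbb R^k$ and indices
$j_1,\dots,j_k$. Initially $\psi_i$ is $\Delta$ times the $i$th unit vector, and
$j_i=0$. At a failure with culprit $s$ and record $y$, write
$\Psi(y)=\sum_i\alpha_i\psi_i$. If some $|\alpha_i|>2$, choose one such $i$,
replace $\psi_i$ by $\Psi(y)$, and let $j_i$ be the position at which $y$ is
archived. Otherwise change nothing. Thus $\psi_i=\Psi(y_s^{j_i})$ whenever
$j_i\ne0$.

The reference expert is $(I_s,j_1,\dots,j_k,G,\tau)$, where $G_{b,i}$ and
$\tau_b$ are the numbers
\[
\ip{\bar P_b}{y_s^{j_i}}\qquad\text{and}\qquad
\ip{\bar P_b}{x_s^*}-(2k+2)\Delta ,
\]
each rounded down to a multiple of $\Delta$. They lie in $[-2H,2H]$. For every
$\alpha\in[-2,2]^k$ and $x=\sum_i\alpha_iy_s^{j_i}$,
\begin{equation}
\label{grid}
|(G\alpha)_b-\ip{\bar P_b}x|\le2k\Delta .
\end{equation}

\emph{Part (i).} If $G\alpha\ge\tau$, then \eqref{grid} gives
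$\ip{\bar P_b}x\ge\ip{\bar P_b}{x_s^*}-(4k+3)\Delta$ for all $b$. By
\eqref{rounded} and $(4k+4)\Delta\le1/T$, the vector $x$ is safe.

\emph{Part (ii).} The absolute determinant of the basis starts at $\Delta^k$ and
more than doubles at each replacement. All entries have absolute value at most
$H$, so Hadamard's inequality bounds it by $(H\sqrt k)^k=(BH)^k$. There are thus
at most $J$ replacements.

\emph{Part (iii).} Suppose that there is no replacement, so that
$\alpha\in[-2,2]^k$. Let $x=\sum_i\alpha_iy_s^{j_i}$. Then
$\Psi(y)-\Psi(x)=\sum_{i:\,j_i=0}\alpha_i\psi_i$, and hence
\[
|\ip{P_{s,a,b}}{x-y}|\le2\Delta\le\frac1{2T}\qquad
\text{for all }a\in I_s\text{ and all }b .
\]
Also $\|x-y\|_\infty\le F$. By Lemma~\ref{tests}(i), the vector $(x-y)/F$ passes
$\cV_{s,a}$ for all $a\in I_s$. Since $y\ge x_s^*$, inequality \eqref{grid} gives
\[
(G\alpha)_b\ge\ip{\bar P_b}y-(2k+2)\Delta
\ge\ip{\bar P_b}{x_s^*}-(2k+2)\Delta\ge\tau_b .
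\]
So $e_s^*$ endorses $y$.

\section{Proof of Lemma~\ref{failures}}
\label{A4}

Initially $\Phi=S\ln N$. Weights, archives and tests are constant during a
descent, so at a failure each record still has mass below $2\theta$. The doubling
and the additions multiply each $Z_s$ by at most $1+4\theta$. Thus
$\sum_s\ln Z_s$ grows by at most $4\theta S=1/2$, and no weight decreases.

Let $s$ be the culprit. If $e_s^*$ is not replaced, its weights are doubled, by
Lemma~\ref{reference}(iii). Then $\Phi$ changes by at most $1/2-\ln2<-1/6$. If it
is replaced, the additions ensure that the new value of $\Phi_s$ is at most
\[
\ln\frac{(1+4\theta)N}{2\theta}\le\ln(6SN).
\]
The old value was nonnegative, so $\Phi$ grows by at most $\ln(6SN)+1/2$. There
are at most $SJ$ replacements. After $n\le18T$ failures, therefore,
\[
0\le\Phi\le S\ln N+SJ\big(1+\ln(6SN)\big)-\frac n6+\Xi
\le\Phi_0-\iota-\frac n6+\Xi .
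\]

In line~\ref{update} we have $0<\beta_t\le1$ and
$|r_t-g+x^e(s_{t+1})|\le F$, so $|z_t(e,a)|\le2/\gamma$. The exponent thus lies
in $[-1,1]$. One timestep changes $\Phi$ by at most $2$, which gives $\Xi\le2T$.
Since $\Phi_0\le T/4$, it follows that $n\le6\Phi_0+12T<18T$. Together with
Lemma~\ref{tests}(ii), this shows that the algorithm does not give up.

\section{Proof of Lemma~\ref{play}}
\label{A5}

Let $\E_t$ denote expectation given the past, any planning at timestep $t$, and
$b_t$. Put $\eta=\gamma/2$ and $\omega_t=1/p_t(a_t)$. We bound the two terms of
\eqref{potential} separately.

\emph{Total weight.} Since $A\gamma\le1/2$, every action satisfies
\[
\frac{\pi_t(a)}{p_t(a)}\le2,\qquad
\Big|\frac{\pi_t(a)}{p_t(a)}-1\Big|
=\frac{|A\gamma-\gamma/p_t(a)|}{1-A\gamma}
\le2\gamma\Big(A+\frac1{p_t(a)}\Big).
\]
Let $\nu$ be the distribution on pairs $(e,a)$ with $e\in E_t$ that is
proportional to the weights. Its action marginal is $\pi_t$. As $|X_t|\le1$,
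\begin{align*}
\sum\nu z_t&=\frac{\pi_t(a_t)}{p_t(a_t)}X_t+\gamma\sum_a\frac{\pi_t(a)}{p_t(a)}
\le X_t+2\gamma\omega_t+4\gamma A,\\
\sum\nu z_t^2&\le2\sum_a\pi_t(a)\frac{\mathbb I[a=a_t]+\gamma^2}{p_t(a)^2}
\le4\omega_t+4\gamma A .
\end{align*}
Use $e^x\le1+x+x^2$ for $|x|\le1$, together with $\beta_tm_{s_t}(y_t)=\theta$ and
$\beta_t\le1$. The change in $\ln Z_{s_t}$ is then at most
\begin{equation}
\label{total}
\eta\theta\Big(\sum\nu z_t+\eta\sum\nu z_t^2\Big)
\le\eta\theta\,(X_t+4\gamma\omega_t+5\gamma A).
\end{equation}
We have $\gamma\omega_t\le1$ and $\E_t\omega_t=A$, so
$\E_te^{\gamma\omega_t}\le1+2\gamma A$. By Ville's inequality, except with
probability $e^{-\iota}$, all partial sums satisfy
$\gamma\sum_t\omega_t\le2\gamma AT+\iota$. The sum of \eqref{total} is then at
most $\eta\theta(\sum_tX_t+13\gamma AT+4\iota)$.

\emph{Reference weights.} Write $s=s_t$. If $e_s^*\notin E_t$, put $Y_t=q_t=0$.
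Otherwise let $x$ be its surrogate, and put
\[
Y_t=\beta_t\,\frac{\mu(a_t|s)}{p_t(a_t)}\cdot\frac{r_t-g+x(s_{t+1})}F,\qquad
q_t=\beta_t\sum_a\frac{\mu(a|s)}{p_t(a)} .
\]
Line~\ref{update} changes $\sum_a\mu(a|s)\ln w_s(e_s^*,a)$ by exactly
$\eta(Y_t+\gamma q_t)$. The vector $x$ is fixed before $a_t$ is drawn, and it is
safe by Lemma~\ref{reference}(i). Since $g\le\rho$, this gives $\E_tY_t\ge-1/T$.
Also $|\gamma Y_t|\le1$ and $\E_tY_t^2\le q_t$. Hence
\[
\E_te^{-\gamma Y_t}\le1+\gamma/T+\gamma^2q_t\le e^{\gamma/T+\gamma^2q_t},
\]
so $\exp\big(-\gamma\sum_t(Y_t+\gamma q_t+1/T)\big)$ is a supermartingale. Except
with probability $e^{-\iota}$, all partial sums satisfy
\[
\eta\sum_t(Y_t+\gamma q_t)\ge-\eta-\iota/2\ge-\iota .
\]
Let $\mathcal E_2$ be the event that both applications of Ville's inequality
succeed. Subtracting the second estimate from the first proves the lemma.

\section{Proof of Lemma~\ref{deficit}}
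\label{A6}

By the definitions of $X_t$ and $f_t$, the deficit is
\begin{equation}
\label{split}
\sum_t(g-r_t)=-F\sum_tX_t+F\sum_tf_t(s_{t+1})+\sum_ty_t(s_{t+1}).
\end{equation}
Put $C=\sqrt{SA\Phi_0T}$, so that $S\Phi_0/\gamma=\gamma AT=C$ and
$C\ge2\Phi_0\ge2\iota$. Lemmas~\ref{failures} and \ref{play}, with $\Phi\ge0$,
give
\[
-\sum_tX_t\le\frac{16S\Phi_0}\gamma+13\gamma AT+4\iota\le31C .
\]
Lemma~\ref{tests}(iii) bounds the second sum in \eqref{split} by
$16B\sqrt{(S+\iota)MT}$.

Between two calls to \textsc{Plan}, the terms $y_t(s_{t+1})=W(s_{t+1})-W(s_t)$
telescope to at most $H$. It remains to count the calls. After a call, every
state has $m_s(y_s^W)\ge2\theta$. The sets of endorsers then stay fixed until the
next revision or call. In the notation of Appendix~\ref{A5}, a timestep
multiplies the total weight of the endorsers at $s_t$ by
\[
\sum\nu e^{\eta\beta_tz_t}\ge1+\eta\beta_t\sum\nu z_t\ge1-2\eta=1-\gamma ,
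\]
and leaves all other weights unchanged. It therefore multiplies their mass by at
least $1-\gamma$. Without a revision, more than $1/(2\gamma)$ timesteps must pass
before a mass falls below $\theta$. The number of revisions is at most
$\min\{M,T\}\le\sqrt{MT}$. So there are at most
$1+2\gamma T+\sqrt{MT}\le3C+\sqrt{MT}$ calls.

Since $H\le F/2$, the right side of \eqref{split} is at most
\[
31FC+16FB\sqrt{(S+\iota)MT}+\tfrac F2\big(3C+\sqrt{MT}\big)\le D .
\]

\end{document}
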